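# Undecidability of the Exact Interval Consensus Value on Directed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the interval consensus protocol of Fontan, Shi, Hu and Altafini, each agent clips the value it transmits to a private interval. If the graph is strongly connected and the intervals intersect, the agents agree on a point of the intersection. We prove that no algorithm can tell whether this point is the lower endpoint. The result holds in continuous time for one fixed directed graph with unit weights, on which every interval is $[0,1]$ or $[-1,1]$. The only input is a rational initial state. The proof simulates a Turing machine exactly inside an autonomous flow that is cooperative, convex and convergent. The consensus value can still be approximated to any accuracy. However, when it differs from the endpoint, there is no computable positive lower bound on the difference and no computable upper bound on the duration of the saturations. In discrete time, on a suitably weighted complete digraph, a single saturating agent is enough for undecidability.

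## 1 Introduction

In a linear consensus protocol on a fixed strongly connected graph, the outcome is known in advance. It is an average of the initial states, weighted by a left null vector of the Laplacian [2]. Constraints on the outcome are usually enforced by projecting the states [3]. Fontan, Shi, Hu and Altafini [1] proposed a softer mechanism, *interval consensus*, in which the states are free and only the transmitted values are clipped. They proved that agreement is reached whenever the intervals have a common point.

Convergence of this protocol is now well understood. Random networks are treated in [4]. For intervals with empty intersection, Su, Wang and Gao [5] obtained convergence to a unique equilibrium, as conjectured in [1]. That equilibrium can be computed exactly by trying every saturation pattern.

For intersecting intervals, the convergence theorem does not say what the agents agree on. Saturation destroys the conserved average, and the simulations in [1] show two kinds of outcome. Either the agents settle strictly inside the common interval, or they settle exactly on one agent's bound. The first question about the consensus value is which of the two will occur.

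We show that this question is undecidable, for both the continuous-time and the discrete-time model of [1].

Undecidability is well known for general piecewise affine maps [6, 7] and for saturated linear systems with weights of both signs [8, 9]. Branicky [10] simulates machines by differential equations, and Baeumer and Kresin [11] prove an undecidability result for the flow $\dot x=-x+(Ax)^+$ with signed $A$. Chazelle's influence systems [12] compute by averaging, but their graph depends on the state. Smale [13] embeds arbitrary dynamics in order-preserving systems, with freely chosen nonlinearities.

Here the graph is fixed and its weights are positive. Moreover, if the common interval is not a single point, only saturations from one side can act near the limit. The vector field is then monotone and convex, so no agent can subtract the output of a saturation. The closest results for such dynamics concern discrete-time Bellman operators: EXPTIME-completeness for a given horizon [14], hardness relative to the Positivity problem [15], and decidable cases of reachability [16]. In [14], subtraction is removed by adding a common offset to all variables. This works because a maximum of two variables commutes with shifts. In interval consensus the threshold is fixed, so an offset changes which agents saturate.

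Our construction cancels all offsets exactly. A saturating agent follows a quartic polynomial of time and transmits a short pulse when the quartic is positive. We find quartics whose pulse areas can read a tape symbol, although a strictly positive combination of all the areas is constant. Negative coefficients can then be absorbed into that combination. The tape encoding is the standard one of [6–8], the use of a history tape is due to Bennett [17], and computing with pulses is familiar from spiking neurons [18].

## 2 Problem Definition

### 2.1 The Model

Consider a simple directed graph on $\{1,\dots,n\}$. Agent $i$ hears the agents in $\mathrm N_i$ with weights $a_{ij}>0$. It has an interval $\mathcal I_i=[p_i,q_i]$ and transmits $\psi_i(x_i)=\max\{p_i,\min\{x_i,q_i\}\}$. The continuous-time and discrete-time protocols are

$$\dot x_i=\sum_{j\in \mathrm N_i}a_{ij}\big(\psi_j(x_j)-x_i\big),\tag{1}$$

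$$x_i(t+1)=x_i(t)+\epsilon\sum_{j\in \mathrm N_i}a_{ij}\big(\psi_j(x_j(t))-x_i(t)\big),\tag{2}$$

where $\epsilon>0$ and $\epsilon\sum_j a_{ij}<1$ for all $i$. Suppose that the graph is strongly connected and $\bigcap_i\mathcal I_i=[p_\ast,q_\ast]\neq\emptyset$. By [1, Theorems 1 and 6], in both models all states converge to a common value $c^\ast(x^0)\in[p_\ast,q_\ast]$, where $x^0=x(0)$.

We call a network *one-sided* if each interval is $[0,1]$ or $[-1,1]$, and at least one is $[0,1]$. The agents with interval $[0,1]$ are *constrained*. In such a network $p_\ast=0$ and the cube $[-1,1]^n$ is positively invariant. On the cube, $\psi_j$ coincides with

$$\varphi_j(s)=\begin{cases}s^+=\max\{s,0\}&\text{if $j$ is constrained},\\ s&\text{otherwise.}\end{cases}$$

We study the set

$$\mathrm{POS}=\{x^0\in\mathbb Q^n\cap[-1,1]^n:\ c^\ast(x^0)>0\}.$$

### 2.2 An Example

Take two agents with unit weights in (1), and let only the first be constrained. Let $a,b\in(0,1]$.

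From $x^0=(-a,b)$ the solution is $e^{-t}(bt-a,\,b)$ until time $a/b$. Afterwards the dynamics is linear, so $c^\ast=\frac b2e^{-a/b}$. The bound is not binding, even if the initial average violates it.

From $x^0=(a,-b)$ one finds $c^\ast=(a-b)^+/2$. The agents settle on the bound exactly when $a\le b$.

### 2.3 Paper Outline

Section 3 collects the tools. Section 4 proves the main result, for system (1). Section 5 treats system (2) by a separate construction.

## 3 Background Material

### 3.1 Monotonicity

Inequalities between vectors are componentwise. We use the Kamke comparison theorem [19].

**Lemma 1.** *Let $f$ be globally Lipschitz, with $f_i$ nondecreasing in $x_j$ for $j\ne i$. Let $\dot x=f(x)$, and let $\tilde x$ be absolutely continuous with $\dot{\tilde x}\le f(\tilde x)$ almost everywhere. If $\tilde x(t_0)\le x(t_0)$, then $\tilde x(t)\le x(t)$ for all $t\ge t_0$.*

**Lemma 2.** *In a strongly connected one-sided network, every solution of (1) or (2) starting in the cube satisfies*

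$$\big(\min_i x_i(t)\big)^+\le c^\ast\le\big(\max_i x_i(t)\big)^+\qquad\text{for all }t\ge0.$$

*For rational data, $c^\ast$ can be computed to any prescribed accuracy, and $\mathrm{POS}$ is recursively enumerable (r.e.).*

*Proof.* Both systems preserve order, and $c\mathbf 1$ is an equilibrium for every $c\in[0,1]$. Together with $c^\ast\ge0$, this gives the two bounds. Both bounds tend to $c^\ast$. At integer times they can be computed to any accuracy, using Euler's scheme and its error estimate in the case of (1). Finally, $c^\ast>0$ if and only if the lower bound is positive at some integer time. $\square$

A set is *r.e.-complete* if it is r.e. and the halting problem reduces to it by a computable map. Such a set is undecidable.

### 3.2 Turing Machines as Locally Affine Maps

Let $Z\subset\mathbb R^4$ be compact. A subset is *clopen* if it is both open and closed in $Z$. A map $Z\to Z$ is *locally affine* if $Z$ has a finite clopen partition on each part of which the map is affine with rational coefficients. Such maps are continuous, and their compositions are locally affine.

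Fix a universal Turing machine.

**Lemma 3.** *There are a compact $Z\subset\mathbb R^4$, locally affine maps $\Phi,\Theta:Z\to Z$ with $\Theta\circ\Phi\circ\Phi=\mathrm{id}$, and a clopen set $H$ with $\Phi(H)\subseteq H$, with the following property. From each input word one can compute a rational $z_0\in Z$ such that the orbit $z_k=\Phi^k(z_0)$ enters $H$ if and only if the machine halts on that word.*

*Proof.* Encode a stack $a_1a_2\dots$ over $\{0,\dots,R-1\}$ by $\sum_{j\ge1}2a_j(2R)^{-j}$. The codes form a compact set on which the top letter is locally constant. Pushing and popping are locally affine, and stacks that are eventually $0$ have rational codes.

A point of $Z$ consists of a machine state, two stacks for the halves of the tape, and a history stack. The blank letter is $0$, and the letters of the history stack are the pairs (state, tape letter). Let the machine keep running in its halting state once it gets there, and let $H$ be the set of points with that state.

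The map $\Phi$ performs one step and pushes the old state and scanned letter onto the history. Define $\Phi^-$ as follows: pop a pair from the history, move the head opposite to the direction prescribed for that pair, and restore the letter and the state. Both maps are locally affine and $\Phi^-\circ\Phi=\mathrm{id}$. Take $\Theta=\Phi^-\circ\Phi^-$, and let $z_0$ encode the initial configuration with an all-zero history. $\square$

## 4 Continuous Time: Undecidability of the Consensus Value

**Theorem 1.** *There is a strongly connected one-sided directed network, with all weights equal to $1$ and all in-degrees equal, for which the set $\mathrm{POS}$ of system (1) is r.e.-complete. In particular, no algorithm decides from a rational $x^0\in[-1,1]^n$ whether $c^\ast(x^0)=p_\ast$.*

Two natural kinds of quantitative estimate are therefore impossible.

**Corollary 1.** *For this network, there is no computable function $F$ from rational initial states to positive rationals with either of the following properties:*

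*(i) $c^\ast(x^0)\ge F(x^0)$ for every $x^0\in\mathrm{POS}$;*

*(ii) for every $x^0\in\mathrm{POS}$, all states lie in their own intervals from time $F(x^0)$ on.*

There is also a consequence for positive switched linear systems.

**Corollary 2.** *On the same graph, consider $\dot x_i=\sum_{j\in\mathrm N_i}(u_j(t)x_j-x_i)$. Here $u_j(t)\in\{0,1\}$ is a measurable control if $j$ is constrained, and $u_j=1$ otherwise. It is undecidable whether a given rational state can be steered into the open positive orthant.*

### 4.1 Proof of Theorem 1

By Lemma 2, it suffices to reduce the halting problem to $\mathrm{POS}$. Steps 1–3 construct pulses and weights. Step 4 shows that they simulate the map $\Phi$ of Lemma 3. Steps 5 and 6 build the network.

**Step 1: Pulse shapes.** We construct finitely many *cells*. A cell $\nu$ is a function

$$Y_\nu(\tau,z)=-\tau^4+\alpha_\nu(z)\tau^2+\gamma_\nu(z),\qquad \tau\in\mathbb R,\ z\in Z.$$

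Its *pulse* is $Y_\nu^+$, and its *mass* is $M_\nu(z)=\int_{\mathbb R} Y_\nu(\tau,z)^+\,d\tau$. For $A\subseteq Z$, let $1_A$ be the indicator and put $\chi_A=2\cdot 1_A-1$.

We use three finite families of clopen sets:

- $\mathcal U$ is a partition of $Z$ on whose parts both $\Phi$ and $\Theta$ are affine with rational coefficients.
- $\mathcal A$ is the algebra of sets generated by $H$ and the sets $U,\ \Phi^{-1}U,\ \Theta^{-1}U$ for $U\in\mathcal U$.
- $\mathcal A'=\{\Phi^{-1}A,\ \Theta^{-1}A:\ A\in\mathcal A\}$.

*Detectors.* Let $A\in\mathcal A'$. The function $\chi_A$ is continuous on $Z$, so by the Stone–Weierstrass theorem there is a rational polynomial $\xi_0$ with $|\xi_0-\frac32\chi_A|<\frac14$ on $Z$. Put $\xi_j=\xi_0+j/20$ for $j=0,\dots,5$. Each $\xi=\xi_j$ satisfies

$$1<|\xi|<2,\qquad \operatorname{sgn}\xi=\chi_A\qquad\text{on }Z.$$

For each of these polynomials $\xi$, take the two cells

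$$Y'_\xi=(\xi^2-\tau^2)(\tau^2-1),\qquad Y''_\xi=(\xi^2-\tau^2)(\tau^2+4-\xi^2).$$

The first is positive exactly for $1<|\tau|<|\xi|$, and the second exactly for $|\tau|<|\xi|$. Integration gives

$$M'_\xi=\tfrac4{15}\big(|\xi|^3(\xi^2-5)+5\xi^2-1\big),\qquad M''_\xi=\tfrac{16}{15}|\xi|^3(5-\xi^2).$$

The nonpolynomial terms have opposite signs, and so

$$4M'_\xi+M''_\xi=\tfrac{16}{15}(5\xi^2-1).\tag{3}$$

Also, $M''_\xi$ equals $\chi_A$ times a fixed polynomial of degree five in $\xi$. Taking the fifth difference gives

$$\sum_{j=0}^5(-1)^j\binom5j M''_{\xi_j}=\kappa\,\chi_A\tag{4}$$

for a rational constant $\kappa\neq0$.

*Gates.* Let $D$ be at least four times the degree of every polynomial $\xi$ used above. Let $\mathcal P$ be the space of rational polynomials in $z$ of degree at most $D$. It contains the coefficients $\alpha_\nu,\gamma_\nu$ of all detectors and the right side of (3). Choose a basis $\mathcal B$ of $\mathcal P$ with $|\ell|\le\frac12$ on $Z$ for each $\ell\in\mathcal B$. Define

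$$Y_{A,\ell}=\chi_A(z)-\tau^4+\ell(z)(1-\tau^2).$$

The gates are the cells $Y_{U,\ell}$ and $Y_{U,-\ell}$ for $U\in\mathcal U$, $\ell\in\mathcal B$, together with the cells $Y_{A,0}$ for $A\in\mathcal A$.

For $z\in A$ we have $Y_{A,\ell}=(1-\tau^2)(1+\ell+\tau^2)$. For $z\notin A$ we have $Y_{A,\ell}\le-1-\tau^4+\frac12(1+\tau^2)<0$. Hence

$$Y_{A,\ell}^+=1_A(z)\big[(1-\tau^4)^++\ell(z)(1-\tau^2)^+\big].\tag{5}$$

Every detector and gate is negative for $|\tau|\ge2$, and its coefficients are bounded on $Z$. At rational points of $Z$ the coefficients are rational and computable, because $\chi_A$ is the sign of a rational polynomial for every clopen $A$.

**Step 2: A positive combination of all masses is constant.** Each $z$ lies in exactly one member of $\mathcal U$ and in half the members of $\mathcal A$. By (5),

$$\sum_{\nu\text{ gate}}Y_\nu^+=n_0(1-\tau^4)^+,\qquad n_0=2|\mathcal B|+|\mathcal A|/2.\tag{6}$$

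In particular, the gate masses sum to a positive constant. Equation (5) also gives

$$Y_{U,\ell}^+-Y_{U,-\ell}^+=2\cdot1_U\,\ell\,(1-\tau^2)^+,\qquad Y_{A,0}^+=1_A\,(1-\tau^4)^+.\tag{7}$$

Integrating the first identity and summing over $U$ shows that every element of $\mathcal P$ is a rational linear combination of gate masses.

Now sum (3) over all detector pairs, and write the right side as such a combination. Move it to the left, and add to both sides a large multiple of the sum of the gate masses. After normalization we obtain rationals $\lambda_\nu$ with

$$\sum_\nu\lambda_\nu M_\nu(z)=1\quad\text{on }Z,\qquad \lambda_\nu>0\ \text{ for every cell }\nu.\tag{8}$$

**Step 3: Nonnegative weights.** For $\delta>0$ put

$$P_\nu(t,z)=\delta^4Y_\nu(t/\delta,z)=-t^4+\delta^2\alpha_\nu(z)t^2+\delta^4\gamma_\nu(z).$$

This is negative for $|t|\ge2\delta$.

**Lemma 4.** *For every sufficiently small rational $\delta>0$, there are rationals $w^r_{\nu\nu'}\ge0$ for $r=0,1,2,3$, with $w^0_{\nu\nu'}>0$, such that for all cells $\nu$, all $z\in Z$ and all $t\in\mathbb R$,*

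$$\sum_{\nu'}\sum_{r=0}^3w^r_{\nu\nu'}\int_{\mathbb R}P_{\nu'}(s,z)^+\frac{(t-s)^r}{r!}\,ds=P_\nu(t-1,\Phi z)-P_\nu(t+2,\Theta z).\tag{9}$$

*Proof.* The integral in (9) is $\delta^5/r!$ times

$$\Pi_{\nu',r}(t,z)=\int Y_{\nu'}(\tau,z)^+(t-\delta\tau)^r\,d\tau.$$

Call $\Pi_{\nu',r}$ *admissible* if $\nu'$ is a gate or $r=0$. The right side of (9) equals $\Delta(t)+E_\nu(t,z)$, where

$$\Delta(t)=(t+2)^4-(t-1)^4=12t^3+18t^2+36t+15,$$

$$E_\nu=\delta^2\big[\alpha_\nu(\Phi z)(t-1)^2-\alpha_\nu(\Theta z)(t+2)^2\big]+\delta^4\big[\gamma_\nu(\Phi z)-\gamma_\nu(\Theta z)\big].$$

We prove two claims.

(a) $\Delta$ is a rational combination of all the admissible functions, with coefficients that have positive limits as $\delta\to0$.

(b) $E_\nu$ is a rational combination of admissible functions, with coefficients $O(\delta^2)$ of either sign.

Adding the two representations proves the lemma, with weight zero for the inadmissible functions.

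Let $g$ be $(1-\tau^2)^+$ or $(1-\tau^4)^+$. The polynomial $\int g(\tau)(t-\delta\tau)^rd\tau$ has degree $r$ and rational coefficients, and it tends to $t^r\int g$ as $\delta\to0$. For $r=0,\dots,3$ these polynomials form a basis of the polynomials of degree at most three. The coordinates of a fixed polynomial in this basis converge as $\delta\to0$.

For (a), put $S_0=\sum_{\nu'}\lambda_{\nu'}\Pi_{\nu',0}$ and $S_r=\sum_{\nu'\text{ gate}}\Pi_{\nu',r}$ for $r=1,2,3$. By (8) and (6), $S_r$ is independent of $z$, has degree $r$, and tends to a positive multiple of $t^r$. All four coefficients of $\Delta$ are positive. Hence its coordinates in the basis $S_0,\dots,S_3$ have positive limits.

For (b), let $\mathcal L$ be the rational span of the functions $1_U\ell$ with $U\in\mathcal U$, $\ell\in\mathcal B$, and the functions $1_A$ with $A\in\mathcal A$. Fix $f\in\mathcal L$ and $r\le3$. By (7) and the basis property above, $f(z)t^r$ is a combination of admissible functions whose coefficients stay bounded as $\delta\to0$. There are two cases.

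- Suppose $\nu$ is a detector or a gate $Y_{U,\pm\ell}$. Composing an element of $\mathcal P$ with $\Phi$ or $\Theta$ gives a polynomial of degree at most $D$ on each part of $\mathcal U$, hence an element of $\mathcal L$. The functions $\chi_U\circ\Phi$ and $\chi_U\circ\Theta$ lie in $\mathcal L$ by the definition of $\mathcal A$. Thus all four functions of $z$ in $E_\nu$ lie in $\mathcal L$, and (b) follows.
- Suppose $\nu$ is a gate $Y_{A,0}$. Then $E_\nu=\delta^4(\chi_{\Phi^{-1}A}-\chi_{\Theta^{-1}A})$. By (4), this is $\delta^4$ times a fixed combination of detector masses $M_{\nu'}=\Pi_{\nu',0}$. $\square$

Fix a rational $\delta<1/4$ for which Lemma 4 holds and for which

$$P_\nu(\theta+2,z)-P_\nu(2\delta+2,z)+P_\nu(2\delta-1,z')<0\tag{10}$$

for all $\nu$, all $z,z'\in Z$ and all $|\theta|\le2\delta$. This is possible because the left side tends uniformly to $-1$.

**Step 4: Exact simulation.** Take three *banks* $b\in\mathbb Z/3\mathbb Z$. Each bank has four agents $(b,\nu,r)$, $r=0,\dots,3$, for each cell $\nu$. Add one reference agent, denoted $\circ$. The constrained agents are those with $r=0$. Consider

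$$\dot X_{b,\nu,r}=X_{b,\nu,r+1}+\sum_{\nu'}w^r_{\nu\nu'}X_{b-1,\nu',0}^+,\qquad \dot X_\circ=0,\tag{11}$$

where $X_{b,\nu,4}$ stands for $24X_\circ$, and $X_\circ=-1$.

Call a bank *silent* when all its constrained agents have negative states. For an orbit $z_k=\Phi^k(z_0)$, say that bank $b=k\bmod3$ *holds step $k$* at time $t$ if

$$X_{b,\nu,r}(t)=\partial_t^rP_\nu(t-k,z_k)\qquad\text{for all }\nu\text{ and }r=0,\dots,3.$$

Since $\partial_t^4P_\nu=-24$, a bank keeps holding its step while the preceding bank is silent.

Let $\tilde X$ be the solution of (11) in which the banks hold steps $0,1,2$ at time $3/2$. The vector $\tilde X(3/2)$ is rational and computable from the input word. We claim that for every $k\ge2$:

- at time $k-\frac12$, the banks hold steps $k-2$, $k-1$ and $k$;
- on $[k-\frac12,k+\frac12]$, bank $k$ holds step $k$ and the other two banks are silent.

Assume the first statement for $k$, and write $\theta=t-k$. Define a candidate solution for $|\theta|\le\frac12$ as follows. Banks $k-1$ and $k$ keep holding their steps, and bank $k+1\equiv k-2$ follows (11). Variation of constants gives

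$$X_{k+1,\nu,0}=P_\nu(\theta+2,z_{k-2})+\sum_{\nu',r}w^r_{\nu\nu'}\int_{-\infty}^{\theta}P_{\nu'}(s,z_k)^+\frac{(\theta-s)^r}{r!}\,ds.\tag{12}$$

We check that (12) is negative throughout.

- For $\theta\le-2\delta$, it equals $P_\nu(\theta+2,z_{k-2})<0$.
- For $\theta\ge2\delta$, it equals $P_\nu(\theta-1,z_{k+1})<0$, by (9) and $\Theta z_k=z_{k-2}$.
- For $|\theta|\le2\delta$, the sum in (12) is at most its value at $2\delta$, since it is nondecreasing in $\theta$. Negativity then follows from (9) and (10).

So bank $k+1$ is silent. Bank $k-1$ is silent as well, because $\theta+1\ge\frac12>2\delta$. Banks $k-1$ and $k$ therefore receive no pulses, and the candidate solves (11). By uniqueness it equals $\tilde X$.

For $\theta>2\delta$, bank $k+1$ receives no pulses either. Its other states are then the successive derivatives of (12), so it holds step $k+1$. This completes the induction.

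Since the coefficients of the cells are bounded on $Z$, the solution $\tilde X$ is bounded.

In each bank, call the constrained agent of the cell $Y_{H,0}$ the *alarm*. On $[k-\frac12,k+\frac12]$, the alarms together transmit $(\delta^4-\theta^4)^+$ if $z_k\in H$, and zero otherwise.

**Step 5: The consensus network.** System (11) has the form

$$\dot X_i=\sum_j a_{ij}\varphi_j(X_j),\tag{13}$$

with rational $a_{ij}\ge0$ and $a_{ii}=0$. Choose a rational $d$ larger than all the row sums. For each agent of bank $b$, increase its weight on the alarm of bank $b-1$ until its row sum is $d$. Let the reference agent hear each of the three alarms with weight $d/3$. From now on (13) refers to these enlarged weights.

The graph is strongly connected. The reference agent reaches every agent through the chains $r=3,2,1,0$. The end of each chain reaches the next alarm, because $w^0_{\nu\nu'}>0$. The alarms reach the reference agent.

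Let $X$ solve (13) with $X(3/2)=\tilde X(3/2)$. Choose a rational $\eta>0$ such that $x^0=\eta X(3/2)$ lies in the cube, and put

$$x(t)=\eta\,e^{-dt}X(t+3/2).$$

The maps $\varphi_j$ are positively homogeneous and all row sums equal $d$. Hence $\dot x_i=\sum_ja_{ij}(\varphi_j(x_j)-x_i)$. This equation agrees with (1) on the invariant cube, so $x$ is the solution of (1) from $x^0$.

Suppose the machine does not halt. The alarms transmit zero along $\tilde X$, so the added weights have no effect and $X=\tilde X$. This solution is bounded. Therefore $x(t)\to0$ and $c^\ast(x^0)=0$.

Suppose the machine halts. The added terms are nonnegative, so Lemma 1 gives $X\ge\tilde X$. We have $z_k\in H$ for all large $k$, so the total output of the alarms has infinite integral. Hence $X_\circ(t)\to+\infty$. The inequalities

$$\dot X_{b,\nu,3}\ge24X_\circ,\qquad \dot X_{b,\nu,r}\ge X_{b,\nu,r+1}\quad(r=0,1,2)$$

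show that every coordinate of $X$ tends to $+\infty$. At some time all the $x_i$ are therefore positive, and Lemma 2 gives $c^\ast(x^0)>0$.

**Step 6: Unit weights.** Multiplying all weights by a constant only rescales time. We may therefore assume that all nonzero weights are integers between $2$ and some $L$.

Replace agent $i$ by copies $(i,h)$, $h\in\mathbb Z/L\mathbb Z$, each with the interval and initial state of $i$. Let $(i,h)$ hear $(j,h),\dots,(j,h+a_{ij}-1)$ with weight $1$. The in-degrees are equal because the row sums were equal. By uniqueness, every copy follows the trajectory of its original.

Each layer $h$ contains the old strongly connected graph, and consecutive layers are linked cyclically. The new graph is thus strongly connected. It does not depend on the input word, and the theorem follows. $\square$

### 4.2 Proof of the Corollaries

For Corollary 1(i), computing $c^\ast(x^0)$ to within $F(x^0)/3$ would decide membership in $\mathrm{POS}$.

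For Corollary 1(ii), consider a halting input and let $k\ge2$ be the first index with $z_k\in H$. Then $X=\tilde X$ up to time $k-\frac12$, and at that time all constrained agents are negative. Up to the fixed time rescaling, $F(x^0)$ would bound $k-2$. This would decide the halting problem.

For Corollary 2, take $x^0$ in the cube. Since $u_jx_j\le\varphi_j(x_j)$, Lemma 1 shows that every controlled trajectory lies below the solution of (1). That solution is itself a controlled trajectory: a constrained agent uses $u_j=1$ exactly when $x_j>0$. So the open positive orthant is reachable if and only if $c^\ast(x^0)>0$. $\square$

## 5 Discrete Time: A Single Constrained Agent

The detectors above rely on crossing times that vary continuously with the data, so they do not carry over to (2). A different construction works there, and it needs only one saturation.

**Theorem 2.** *There is a one-sided network on a complete digraph, with rational weights, admissible step size $\epsilon=1$ and exactly one constrained agent, for which the set $\mathrm{POS}$ of system (2) is r.e.-complete. For rational $x^0$ in the cube, $c^\ast(x^0)$ is always rational, but no algorithm computes it as a fraction.*

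*Proof.* If $c^\ast>0$, the dynamics is linear from some step on. Then $c^\ast$ is a rational weighted average of rational states. So $c^\ast$ is always rational, and it remains to reduce the halting problem to $\mathrm{POS}$. The notation of this proof is independent of Section 4.

**Step 1: An expanding encoding.** We use a clockwise Turing machine; such machines simulate all Turing machines [20]. A configuration is a state $\sigma$ and a nonempty word $a_1\dots a_l$ over $\{0,\dots,R-1\}$. A step deletes $a_1$, appends a word $\omega$ of length one or two, and enters a state $\sigma'$. Both $\omega$ and $\sigma'$ depend only on $(\sigma,a_1)$. Let the machine keep running in halting states after it halts. Add a parity bit to the state, so that $\sigma'\ne\sigma$.

Number the states from $0$. The *label* of a configuration is $i=R\sigma+a_1\in\{0,\dots,N-1\}$, where $N$ is $R$ times the number of states. For an integer $B\ge2R$, its *code* is

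$$z=(u,s),\qquad u=R\sigma+\sum_{j=1}^la_jB^{1-j},\qquad s=B^{1-l}.$$

Codes lie in $\Omega=[0,N]\times[0,1]$ and satisfy $0\le u-i\le\frac12$. On codes with label $i$, one step is the affine map

$$\Phi_i(u,s)=\big(B(u-i)+R\sigma'+(\omega_1+\omega_2/B)s,\ \ B^{1-|\omega|}s\big),$$

where $\omega_2=0$ if $|\omega|=1$.

Let $g_0=4N^2-u^2$. Let $g_1,\dots,g_8$ be the functions $g_0\pm2N\phi$ with $\phi\in\{u,s,us,s^2\}$. All nine are positive on $\Omega$. Let $\mathcal K$ be the cone of nonnegative combinations of $g_1,\dots,g_8$ plus arbitrary constants. Since $2i<2N$, each $-(u-i)^2$ is an interior point of $\mathcal K$ in the space of polynomials of degree at most two.

Give the pairs $\nu=(i,a)$, $0\le a\le8$, distinct *slots* $\tau_\nu\in\{4,8,16,\dots,2^{9N+1}\}$, and let $T=2^{9N+3}$. Define

$$F_{i,a}=g_a\circ\Phi_i\ \ (a\ge1),\qquad F_{i,0}=g_0\circ\Phi_i+9\cdot2^Tu^2,\qquad \mu=-9\cdot2^{T-1}\Big(u^2+\frac{4N^2}{2^T-1}\Big).$$

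Since $\sum_{a=0}^8g_a=9g_0$, substitution gives

$$\mu\circ\Phi_i=2^T\mu+2^{T-1}\sum_{a=0}^8F_{i,a}.\tag{14}$$

Each $F_{i,a}$ is positive on codes with label $i$. As $B\to\infty$, we have $B^{-2}F_{i,a}\to-(u-i)^2$ coefficientwise. Fix $B$ so large that each $F_{i,a}$ is interior to $\mathcal K$ and is at most $-1$ on codes with any other label.

**Step 2: A scalar recurrence.** For $\nu=(i,a)$, put $\mu_\nu=\mu+\frac12\sum F_{i,a'}$, where the sum is over those $a'$ with $\tau_{(i,a')}<\tau_\nu$. Let $K$ bound $|\mu|+\sum_\nu|F_\nu|$ on $\Omega$. Choose a rational $\beta>0$ so small that $\beta K\le\frac14$ and each $F_\nu-\beta\mu_\nu$ lies in $\mathcal K$. Write, with rational coefficients,

$$F_\nu-\beta\mu_\nu=\sum_{a'=1}^8w_{\nu a'}g_{a'}+\gamma_\nu,\qquad w_{\nu a'}\ge0.$$

For $t\ge0$, consider

$$y_t=m_t-\beta v_{t-1}+\sum_{l=2}^{2T}f_lv_{t-l}+b_t,\qquad v_t=y_t^+,\qquad m_{t+1}=2m_t+\beta v_t.\tag{15}$$

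For $\nu=(i,a)$ and $\nu'=(i',a')$ with $i'\ne i$ and $a'\ge1$, set

$$f_{T+\tau_\nu-\tau_{\nu'}}=2^{\tau_\nu-\tau_{\nu'}}w_{\nu a'}.$$

This is well defined, because a nonzero difference of two powers of two determines both. Set all other $f_l$ with $l\ge3$ to zero. Choose a large integer $\Lambda>2$, and then a rational $f_2>0$, so that

$$\frac{\beta}{\Lambda-2}-\frac\beta\Lambda+\sum_{l=2}^{2T}f_l\Lambda^{-l}=1.\tag{16}$$

Let $b_t$ have period $T$. Set $b_{\tau_\nu}=2^{\tau_\nu}\gamma_\nu$, and $b_t=-\Gamma$ away from the slots, where $\Gamma$ is a large rational.

Let $z_{-1},z_0,z_1,\dots$ be the codes of a run, with labels $i_k$. We claim that for $0\le\tau<T$,

$$v_{kT+\tau}=\begin{cases}2^{\tau}F_\nu(z_k)&\text{if }\tau=\tau_\nu\text{ for some }\nu=(i_k,a),\\0&\text{otherwise.}\end{cases}\tag{17}$$

As initial data, use (17) for $k=-1$, zero at earlier times, and $m_0=\beta\mu(z_0)$.

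Suppose (17) holds before time $t=kT+\tau\ge0$. By (14), $m_{kT}=\beta\mu(z_k)$. It follows that $|m_t|\le2^\tau\beta K$, and that $m_t=2^\tau\beta\mu_\nu(z_k)$ if $\tau$ is the slot of $\nu=(i_k,a)$. If $\tau$ is not a slot, then $y_t<0$ for a value of $\Gamma$ independent of the run.

Now let $\tau=\tau_\nu$ with $\nu=(i,a)$. Then $v_{t-1}=v_{t-2}=0$. Slot differences are smaller than $T/4$ in absolute value, and nonzero ones determine their pair. So the only terms that can contribute to the sum in (15) come from the slots $(i_{k-1},a')$, $a'\ge1$, of the previous period. As $F_{i_{k-1},a'}(z_{k-1})=g_{a'}(z_k)>0$, we get

$$\sum_lf_lv_{t-l}+b_t\le2^\tau(F_\nu-\beta\mu_\nu)(z_k),$$

with equality if $i\ne i_{k-1}$. If $i=i_k$, then $i\neq i_{k-1}$ and $y_t=2^\tau F_\nu(z_k)$. If $i\ne i_k$, then $y_t\le2^\tau(-1+2\beta K)\le-2$. This proves (17), and the solution is bounded.

Finally, increase $b_t$ by $1$ at the slots whose label belongs to a halting state. If the machine does not halt, $v_t$ and $m_t$ are unchanged and the solution stays bounded. If it halts, some first $v_{t_0}$ increases by $1$. Since $m_t-\beta v_{t-1}=2m_{t-1}$ and $f_l\ge0$, no later $v_t$ decreases. Then $m_t$ increases by at least $2^{t-t_0-1}\beta$, so $m_t\to+\infty$.

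**Step 3: The consensus network.** The vector

$$\zeta(t)=(m_t,\ v_{t-1},\dots,v_{t-2T},\ b_t,\dots,b_{t+T-1})$$

satisfies $\zeta(t+1)=S\zeta(t)+v_te$ for a fixed matrix $S$ and $e=(\beta,1,0,\dots,0)$. Regard $m$ and $y$ as linear forms in $\zeta$. Then $y(e)=0$.

Put $\eta=1/(1+\sum_lf_l)$ and $\ell_1=y$. Let $\ell_2,\dots,\ell_n$ be the forms

$$\eta m+h\qquad\text{and}\qquad 2m/\beta-h,$$

where $h$ ranges over the coordinates other than $m$. These forms span the dual space and are positive at $e$. Their sum is a positive multiple of $m$.

We have $m\circ S=2m$, and each $h\circ S$ is another such coordinate or zero. Hence every $\ell_i\circ S$ is a nonnegative combination of $\ell_2,\dots,\ell_n$ plus a positive multiple of $m$. For $i=1$ this uses the choice of $\eta$: the form $y\circ S$ is $2m$ plus coordinates with nonnegative coefficients summing to $1/\eta$.

So every $\ell_i\circ S$ is a strictly positive combination of $\ell_2,\dots,\ell_n$. By the spanning property, so is $\ell_1\circ S-W_{11}\ell_1$ for a small rational $W_{11}>0$. Call the coefficients $W_{ij}$, $j\ge2$, using the latter representation for $i=1$. Put $W_{i1}=\ell_i(e)$ for $i\ge2$. The matrix $W$ is rational and strictly positive, and $X_i(t)=\ell_i(\zeta(t))$ satisfies

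$$X_i(t+1)=W_{ii}X_i(t)+\sum_{j\ne i}W_{ij}\varphi_j(X_j(t)),$$

with only agent $1$ constrained.

Let $\zeta^\ast=(\beta/(\Lambda-2),\Lambda^{-1},\dots,\Lambda^{-2T},0,\dots,0)$ and $\rho_i=\ell_i(\zeta^\ast)$. Then $S\zeta^\ast+e=\Lambda\zeta^\ast$. All $\rho_i$ are positive, and $\rho_1=1$ by (16). Thus $W\rho=\Lambda\rho$.

Define $a_{ij}=W_{ij}\rho_j/(\Lambda\rho_i)$ for $i\ne j$. The row sums are $1-W_{ii}/\Lambda<1$. For a rational $\kappa>0$ small enough that $x(0)$ lies in the cube,

$$x_i(t)=\kappa\,\Lambda^{-t}X_i(t)/\rho_i$$

solves (2) with $\epsilon=1$. The weights do not depend on the run, and $x(0)$ is computable from the input.

If the machine does not halt, $X$ is bounded and $c^\ast=0$. If it halts, $m_t\to+\infty$. Once $m_{t-l}\ge0$, recurrence (15) gives $0\le v_{t-l}\le m_t/\beta$. Also $y_t\ge2m_{t-1}+b_t$, and $b_t$ is bounded. So all the $X_i(t)$ are eventually positive, and $c^\ast>0$ by Lemma 2. $\square$

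## 6 Conclusion

On a strongly connected graph with intersecting intervals, interval consensus always reaches an admissible agreement. On suitable fixed directed networks, whether that agreement sits on an agent's bound is as hard to decide as the halting problem. Thus no effective criterion covers all networks, although numerical approximation remains possible.

The networks constructed here are very large, and the constructions use directed interactions. We have not settled the undirected case, nor whether a single constrained agent suffices in continuous time.
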